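\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Cascades of Restart Protocols:\\A Depth Hierarchy for Converting Between Uniform Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restart protocol parses a random stream with a prefix code and emits a fixed word for each codeword. Its capacity is the logarithm of the number of internal nodes of the code tree. We ask whether a composition of restart protocols, passing through i.i.d.\ processes of our choice, can lose less entropy than every single restart protocol of the same total capacity. We answer this for exact conversion from a fair $d$-sided die to a fair $c$-sided die, where $\log d/\log c$ is irrational. With capacity $k$, the least fraction of entropy lost by one protocol is $k^{-\Theta(1)}$. For a composition of a fixed number $m\ge2$ of protocols it is $\exp(-\Theta((k^r\log k)^{1/(r+1)}))$, where $r=\lfloor m/2\rfloor$. When the number of components is unrestricted, compositions come within a polylogarithmic factor of the capacity that any finite-state protocol needs.
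\end{abstract}

\end{frontmatter}

\section{Introduction}

One source of randomness can be converted to another by table lookup: read input until it forms an entry of a dictionary, write the word stored under that entry, and start afresh. Kozen and Soloviev \cite{KS} call this a \emph{restart protocol}. They measure its quality by its \emph{efficiency}, the fraction of the input entropy that reaches the output, and its size by its \emph{capacity}, the logarithm of the number of proper prefixes of dictionary entries. We call one minus the efficiency the \emph{loss}. For example, eight of the nine pairs of ternary digits can be turned into three bits each, for a loss of about $.16$. With larger dictionaries, they convert any uniform source to any other with capacity $k$ and loss $O(1/k)$.

They also show that when protocols are composed, capacities add and efficiencies multiply. A composite is thus no more efficient than any of its parts. However, the parts solve different problems from the whole, and the processes between them are ours to choose. Can a detour through other processes beat every direct restart protocol of the same capacity? If so, how much is each further component worth?

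Call a composition of $m$ restart protocols a \emph{cascade of depth $m$}. We consider exact conversion from the uniform distribution on $d$ letters to the uniform distribution on $c$ letters, where $\log d/\log c$ is irrational. (Otherwise one finite table is lossless.) We show that the least loss of a cascade of total capacity at most $k$ is
\begin{itemize}
\item $k^{-\Theta(1)}$ at depth 1;
\item $\exp(-\Theta(\sqrt{k\log k}))$ at depths 2 and 3;
\item $\exp(-\Theta((k^r\log k)^{1/(r+1)}))$ at depths $2r$ and $2r+1$, for each fixed $r\ge1$;
\item between $\exp(-O(k))$ and $\exp(-\Omega(k/\log^3k))$ when the depth is unrestricted.
\end{itemize}
Thus a single intermediate process gives a superpolynomial improvement, and every two further components improve the power of $k$ in the exponent.

Intuitively, a restart protocol loses little only if each codeword has nearly the same probability as the word it produces. A direct protocol must match powers of $d$ with powers of $c$, and good matches require large exponents. Now consider a source with one extremely likely letter. Along a run of that letter, the probability of the word read so far decreases almost continuously, so the word can be cut at a power of $1/d$ or at a power of $1/c$, as we please. A run is a single path in the code tree, so even a very long run takes little capacity. The expense lies in the rare letters that interrupt it. Deeper cascades reduce this expense by making the likely letter more likely in stages, and then less likely again.

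In \S\ref{sec:basic} we develop tools for matching the words of two sources and for turning a nearly complete matching into an exact protocol. In \S\ref{sec:red} we build the cascades. In \S\ref{sec:lower} we show that at each fixed depth $m\ge2$ no choice of intermediate distributions saves more than a constant factor in capacity.

\subsection{Related Work}

Exact conversion of random sources goes back to von Neumann \cite{vN}, Elias \cite{Elias}, and Knuth and Yao \cite{KY}. Our model and its composition laws are those of \cite{KS}, where composition serves to reach new pairs of distributions without worsening the rate of convergence.

The closest later work is by Draper and Saad. In \cite{DS1} they generate rational distributions from fair bits with loss $\epsilon$ in $O(\log(1/\epsilon))$ bits of memory, exponentially less than in \cite{KS}. Their sampler carries unused randomness from one round to the next, which a restart protocol cannot do. In \cite{DS2} they prove $\Omega(\log(1/\epsilon))$ lower bounds by applying Diophantine estimates to cycles of the state graph. We reuse that argument for unrestricted depth. At fixed depth our lower bounds are superlinear in $\log(1/\epsilon)$ and need a different method.

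Restart protocols are the analogues of variable-to-variable codes in data compression, where Diophantine approximation gives polynomial improvements in redundancy \cite{BDS}. Shayevitz, Meron, Feder, and Zamir \cite{SMFZ} show that sequential codes have redundancy exponentially small in their delay. We know of no study of the depth of composition in either setting.

Several of our ingredients are classical. Subordinators with positive drift can hit prescribed points by creeping \cite{Bertoin}. Rost \cite{Rost} describes stopping distributions by nonnegative potentials, and our identity \eqref{eq:potential} is a commutative form of the factorization of a complete prefix code \cite{BPR}. Probabilities are realized digit by digit in \cite{KY} and \cite[\S4.2]{KS}. The end of the proof of Lemma \ref{lem:transfer} is an approximate version of Kac's bound on return times \cite{Kac}.

\section{Definitions}

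All alphabets are finite. Every distribution has at least two letters, each of positive probability. A \emph{$\mu$-stream} is an infinite sequence of independent letters with distribution $\mu$. For a word $x$, let $\mu(x)$ be the product of the probabilities of its letters and $I_\mu(x)=-\ln\mu(x)$ its \emph{information}. We write $H$ for Shannon entropy in natural units and $H_\infty(\mu)=\min_aI_\mu(a)\le H(\mu)$. The prefix and proper prefix relations are $\preceq$ and $\prec$.

\subsection{Restart Protocols and Cascades}

We recall the definitions of \cite{KS}. A \emph{protocol} is a map $S\times\Sigma\to S\times\Gamma^*$ with a start state. It is a \emph{reduction from $\mu$ to $\nu$} if it turns a $\mu$-stream into a $\nu$-stream. Its \emph{efficiency} is $H(\nu)/H(\mu)$ times the limit in probability of the number of letters written per letter read. Its \emph{capacity} is $\log_2|S|$.

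A prefix code is \emph{complete} if every infinite sequence has a prefix in it. A (finite) \emph{restart protocol} is given by a finite complete prefix code $A\subseteq\Sigma^+$ and a map $f:A\to\Gamma^*$. In each \emph{round} it reads a codeword $x$ and writes $f(x)$. As in \cite[\S2.2]{KS}, its states are the proper prefixes of codewords. Equivalent states are not merged, so capacity measures the size of the dictionary.

A \emph{cascade of depth $m$} is the sequential composition of $m$ restart protocols, the $i$th of which is a reduction from $\mu_{i-1}$ to $\mu_i$, for some distributions $\mu_0,\ldots,\mu_m$. By \cite[\S3.1]{KS}, it is a reduction from $\mu_0$ to $\mu_m$, its capacity is the sum of the capacities of its components, and its efficiency is the product of their efficiencies.

Throughout, $c,d\ge2$ are fixed integers with $\ln d/\ln c$ irrational. Let $\Cp_m(\epsilon)$ be the least capacity of a cascade of depth $m$ from the $d$-uniform to the $c$-uniform distribution with loss at most $\epsilon$. The identity protocol has capacity 0, so $\Cp_m$ is nonincreasing in $m$. The list in the introduction is obtained by inverting the following bounds.

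\begin{theorem}\label{thm:main}
Let $L=\ln(1/\epsilon)$. As $\epsilon\to0$,
\begin{enumerate}
\item[\upshape(i)] $\Cp_1(\epsilon)=\epsilon^{-\Theta(1)}$;
\item[\upshape(ii)] $\Cp_m(\epsilon)=\Theta\bigl(L\,(L/\ln L)^{1/\lfloor m/2\rfloor}\bigr)$ for each fixed $m\ge2$;
\item[\upshape(iii)] $\min_m\Cp_m(\epsilon)=O(L\ln^3L)$, whereas every finite-state reduction between these two distributions with loss at most $\epsilon$ has capacity $\Omega(L)$.
\end{enumerate}
The constants depend on $c$ and $d$, and in {\upshape(ii)} on $m$.
\end{theorem}

We use one result from number theory \cite[Theorem 3.1]{Baker}: there is a constant $\kappa=\kappa(c,d)$ such that for all integers $u,v$, not both zero,
\begin{align}
|u\ln d-v\ln c|\ \ge\ (2\max(|u|,|v|))^{-\kappa}.\label{eq:baker}
\end{align}

\subsection{Costs and Matchings}

We first design the intermediate sources with idealized probabilities. A \emph{costed alphabet} with \emph{mesh} $\eta$ gives each letter $a$ a \emph{cost} $t(a)$, a positive integer multiple of $\eta$. Costs add along words. A word $x$ has \emph{weight} $w(x)=e^{-t(x)}$, and the \emph{defect} of a set of words is one minus its total weight.

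The alphabet is \emph{creeping} if its total weight is at most 1 and it has a designated \emph{idle letter} of cost $\eta$. The other letters are \emph{jumps}; their total weight is at most $\eta$. Every prefix code over a creeping alphabet has total weight at most 1. A creeping alphabet is \emph{$(s,C_0)$-spread} if $s\ge\ln(1/\eta)$ and
\begin{enumerate}
\item[(a)] $\sum w(a)e^{t(a)/s}\le C_0\eta$, the sum being over jumps;
\item[(b)] for each subinterval of $[s,2s]$ of length $C_0$, the jumps with cost in that subinterval have total weight at least $\eta/(C_0s)$.
\end{enumerate}

A \emph{matching} between two costed alphabets consists of a finite prefix code over each and a cost-preserving bijection between the codes. Its defect is that of either code.

\section{Basic Results}\label{sec:basic}

\subsection{Rounds}

A random word $Y$ with finitely many values is \emph{$\nu$-stopped} if $Y$ followed by an independent $\nu$-stream is a $\nu$-stream. This implies $\Pr(Y=y)\le\nu(y)$, hence $\E I_\nu(Y)\le H(Y)$. Put $\phi_\nu(\xi)=\sum_a\nu(a)e^{\ii\xi I_\nu(a)}$.

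\begin{lemma}\label{lem:stopped}
Let $Y$ be $\nu$-stopped. If $g$ is a function on words that is additive under concatenation, then $\E g(Y)=\E|Y|\sum_a\nu(a)g(a)$. Moreover,
\begin{align}
1-\E e^{\ii\xi I_\nu(Y)}=V(\xi)(1-\phi_\nu(\xi)),\qquad V(\xi)=\sum_y\Pr(y\prec Y)e^{\ii\xi I_\nu(y)},\label{eq:wald}
\end{align}
and $|V(\xi)|\le V(0)=\E|Y|$.
\end{lemma}
\begin{proof}
Let $\sigma(y)=\sum_{z\preceq y}\Pr(Y=z)/\nu(z)$. Computing the probabilities that the stream begins with $y$ and with $ya$, we get
\[
\nu(y)=\Pr(y\prec Y)+\nu(y)\sigma(y),\qquad \nu(ya)=\Pr(ya\preceq Y)+\nu(ya)\sigma(y).
\]
Hence $\Pr(ya\preceq Y)=\Pr(y\prec Y)\nu(a)$. Both identities follow by telescoping along the prefixes of $Y$.
\end{proof}

Let $X$ be the codeword read in one round of a restart reduction from $\mu$ to $\nu$, and let $Y=f(X)$. Then $X$ is $\mu$-stopped and $Y$ is $\nu$-stopped. Put $I=I_\mu(X)$ and $I'=I_\nu(Y)$. Since $\mu(x)\le\Pr(Y=f(x))\le\nu(f(x))$, we have $I'\le I$. By Lemma \ref{lem:stopped} and the law of large numbers,
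\begin{align}
\text{loss}=\E(I-I')/\E I.\label{eq:loss}
\end{align}

\subsection{Return Codes}

The first tool coarsens the mesh. Let $\Sigma$ be creeping with mesh $\eta'$, and let $\eta=K\eta'$ for an integer $K\ge1$. A \emph{return word} is a nonempty word whose cost is a multiple of $\eta$ and which has no shorter nonempty prefix with this property. The return words form a prefix code.

\begin{lemma}\label{lem:return}
Suppose $\Sigma$ has defect at most $\zeta$, and the cost of each jump is congruent modulo $\eta$ to a number in $[\eta'-\omega,\eta']$, where $0\le\omega\le\eta$. There are at most $(1+K|\Sigma|)^n$ return words with fewer than $n$ jumps, and they have defect at most
\[
(n+1)K\zeta+(e\eta/n+e\omega)^n.
\]
\end{lemma}
The congruence hypothesis always holds with $\omega=\eta$.
\begin{proof}
In a return word, each jump is immediately preceded by fewer than $K$ idle letters. The jumps and the lengths of these runs determine the word, which gives the count.

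Call the number in the hypothesis the \emph{phase} of the jump, and give the idle letter phase $\eta'$. Draw $N=K+\lfloor n\omega/\eta'\rfloor$ letters independently according to their weights, each draw failing with the remaining probability. The probability of a failure is at most $(n+1)K\zeta$. The probability of $n$ or more jumps is at most $(eN\eta'/n)^n\le(e\eta/n+e\omega)^n$.

If neither happens, the phases sum to more than $\eta-\eta'$. Their partial sums are multiples of $\eta'$ and rise by at most $\eta'$ at a time, so one of them equals $\eta$. Thus some prefix is a return word.
\end{proof}

\begin{example}
Take $\eta=\ln2$ and $K=2$. Give the idle letter weight $2^{-1/2}$. Since $\sqrt2-1=0.0110101\ldots$ in binary, add four jumps of weights $2^{-1/2-j}$, $j=2,3,5,7$. Here $\omega=0$, and the return words are the 25 words of length two. Their weights are powers of $1/2$ with sum $1-7/32768$, so by the Kraft inequality they can be matched with 25 binary codewords of the same weights.
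\end{example}

\subsection{Matching Alphabets of the Same Mesh}

The Kraft inequality supplies a matching when one of the alphabets is uniform. The next lemma supplies one when both are creeping. The defect it achieves can be far smaller than $e^{-T/s}$, although a word of cost $T$ has only about $T/s$ jumps.

\begin{lemma}\label{lem:match}
For each $C_0\ge1$ there is $C_1$ with the following property. Let two creeping alphabets have the same mesh $\eta\le1/C_1$, costs at most $T$, and defects at most $\zeta\le\eta/4$. Suppose they are $(s,C_0)$-spread and $(s',C_0)$-spread, and $T\ge C_1\max(s,s')\ln T$. Then they have a matching with costs in $[T,10T]$ and defect at most $10(T/\eta)(\zeta+e^{-T})$.
\end{lemma}
\begin{proof}
Implied constants depend only on $C_0$. By taking $C_1$ large, we make $1/\eta$, $s$, $s'$, and $T$ large. Let $P(z)$ be the polynomial $\sum_aw(a)z^{t(a)/\eta}$ of the first alphabet, normalized so that $P(1)=1$, and let $Q$ be that of the second. Both have degree at most $N=\lceil T/\eta\rceil$. The polynomials $\bar P=(1-P)/(1-z)$ and $\bar Q=(1-Q)/(1-z)$ have nonnegative coefficients. Subscripts will denote coefficients.

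\emph{Step 1: $|\bar P|=\Omega(1)$ on a disk of radius $1+\Omega(\eta/s)$ about $0$.}
Write $P=(1-p)z+pP^{\circ}$, where $P^\circ$ is the normalized polynomial of the jumps. Then $\eta/2\le p\le\eta$. Put $M=s/\eta$ and $G=pP^{\circ}/(1-(1-p)z)$. This is a probability generating function, and
\begin{align}
\bar P(z)=\frac{1-(1-p)z}{1-z}\,(1-G(z)).\label{eq:G}
\end{align}
For $|z|\le e^{1/M}\le1+p/2$, we have
\begin{align}
|1-(1-p)z|\ge\max(p/2,\,|1-z|/5).\label{eq:geom}
\end{align}
By (a), $G(e^{1/M})=O(1)$, so $G'=O(M)$ and $G''=O(M^2)$ on $|z|\le e^{1/(2M)}$. By (b), $G_u=\Omega(1/M)$ whenever $u\eta\in[s+C_0,2s]$, hence for $M'=\lceil M/2\rceil$ consecutive values of $u$. In particular $G'(1)=\Omega(M)$. So there is a constant $\alpha>0$ such that $|1-G(z)|=\Omega(M|1-z|)$ whenever $|1-z|\le2\alpha/M$.

Next let $|z|\le1$ and $|1-z|\ge\alpha/M$. We claim that the average of $1,z,\ldots,z^{M'-1}$ has modulus $1-\Omega(1)$. Put $v=M'(1-z)$. If $|v|\ge4$, the modulus is at most $1/2$. On the compact set $\Re v\ge0$, $\alpha/2\le|v|\le4$, it converges uniformly as $M\to\infty$ to $|\int_0^1e^{-vx}dx|<1$. This proves the claim, and the $M'$ large coefficients then give $|G(z)|\le1-\Omega(1)$. By the bound on $G'$, this persists for $|z|\le1+\alpha'/M$ and $|1-z|\ge2\alpha/M$, where $\alpha'>0$ is a small constant. Step 1 now follows from \eqref{eq:G} and \eqref{eq:geom}. The same argument applies to $\bar Q$.

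\emph{Step 2: a common multiple.}
Let $F=\bar P\bar Q$ and $D=(1-z)F$, so $\deg D<2N$. Define the power series $E$ by
\[
\frac1{D(z)}=\frac1{F(1)(1-z)}+E(z).
\]
Put $\hat s=\max(s,s')$. By Step 1, $E$ is analytic on a closed disk of radius $1+\Theta(\eta/\hat s)$ and is $O(1/|1-z|)$ on its boundary. Cauchy's formula gives
\[
|E_u|=O(\ln(\hat s/\eta))\,e^{-\Omega(u\eta/\hat s)}=O(\hat s)\,e^{-\Omega(u\eta/\hat s)},
\]
so $|E_u|\le T^{-3}$ for $u\ge N$. We have $\bar P(1)=P'(1)\le1+pN=O(T)$, and likewise for $\bar Q$. Since $D=(1-Q)+p(z-P^{\circ})\bar Q$, it follows that
\begin{align}
F(1)=O(T^2),\qquad \sum_jj|D_j|=O(T^2).\label{eq:moments}
\end{align}

We now cut off the two terms of $1/D$ separately. Let $\chi(u)$ be 1 for $u\le2N$, 0 for $u\ge7N$, and linear in between. Let $\chi_1(u)$ be 1 for $u\le4N$, 0 for $u\ge5N$, and linear in between. Define polynomials $W$ and $\lambda$ by
\[
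W_u=\chi(u)/F(1)+\chi_1(u)E_u,\qquad \lambda=1-WD.
\]
Then $\deg\lambda<9N$ and $\lambda(1)=1$. As $W$ agrees with $1/D$ up to degree $2N$, we have $\lambda_u=0$ for $u\le2N$. The series $DE=1-F/F(1)$ has no terms above degree $2N$, so for $u>2N$,
\[
\lambda_u=\sum_j\frac{F_j}{F(1)}\bigl(\chi(u-j-1)-\chi(u-j)\bigr)-\sum_jD_jE_{u-j}\bigl(\chi_1(u-j)-\chi_1(u)\bigr).
\]
The first sum is nonnegative, and it equals $1/(5N)$ for $4N\le u\le7N$. The second vanishes outside that range, and inside it is $O(1/(TN))$ by \eqref{eq:moments}. Thus $\lambda_u\ge0$ for all $u$.

The polynomial $U=W\bar Q$ satisfies
\begin{align}
U\cdot(1-P)=1-\lambda.\label{eq:potential}
\end{align}
Its coefficients are nonnegative. Up to degree $2N$ they are those of $1/(1-P)$. The later ones involve only $W_u$ with $u\ge N$, and these are nonnegative by \eqref{eq:moments}, because $\chi\ge2/5$ wherever $\chi_1>0$. Symmetrically, $W\bar P$ has nonnegative coefficients and satisfies \eqref{eq:potential} with $Q$ in place of $P$.

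\emph{Step 3: the codes.}
Let $\beta=(1-\zeta)e^\eta$. Over the first alphabet, for $u=1,2,\ldots$ in turn, select $\lfloor\lambda_u\beta^u\rfloor$ words of cost $u\eta$ that have no previously selected prefix. We show by induction that this is possible and leaves at least $U_u\beta^u$ words of that cost with no selected prefix. For $u=0$ the empty word suffices. There are at least $P_j\beta^j$ letters of cost $j\eta$, so the number of candidates at step $u$ is at least
\[
\sum_jP_jU_{u-j}\beta^u=(U_u+\lambda_u)\beta^u
\]
by \eqref{eq:potential}, as required.

The same numbers of words can be selected over the second alphabet, so we obtain a matching. Its costs lie in $(2N\eta,9N\eta)\subseteq[T,10T]$, and its weight is at least $(1-\zeta)^{9N}-9Ne^{-T}$.
\end{proof}

\subsection{From Matchings to Protocols}

Call a distribution \emph{$(h,\rho)$-padded} if its probabilities are multiples of $d^{-h}$ and it has a set of \emph{spare} letters, each of probability $d^{-h}$, with total probability at least $\rho$.

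\begin{lemma}\label{lem:complete}
Let $0<\rho<1/4$, and let $h$ be a positive integer. Let $\mu$ be $d$-uniform or $(h,\rho)$-padded, and let $\nu$ be rational with common denominator $q$. Let $A$ and $B$ be nonempty prefix codes of nonempty words of length at most $n$ over the respective alphabets, with no spare letter occurring in $A$. Suppose that $3nq|B|\le\rho^2d^h$, that $\mu(A)\ge1-\theta$, and that a bijection $\pi:A\to B$ satisfies
\[
e^{-\theta}\le\mu(x)/\nu(\pi x)\le1-2\rho\qquad(x\in A).
\]
Then there is a restart reduction from $\mu$ to $\nu$ of capacity $O(h)$ with
\[
\E(I-I')=O(\theta h),\qquad \E I\ge\sum_{x\in A}\mu(x)I_\mu(x).
\]
The implied constants depend only on $d$.
\end{lemma}
\begin{proof}
Extend $B$ to a complete code $\bar B$ with the same proper prefixes. It has $M\le nq|B|$ words. Choose $\alpha\in[1-2\rho,1-\rho]$ to be a multiple of $q^nd^{-n_1}$, where $n_1$ is least with $q^nd^{-n_1}\le\rho$. We will emit each $y\in\bar B$ with probability exactly $\alpha\nu(y)$, and otherwise emit nothing. Since $\bar B$ is complete, the result is a reduction to $\nu$.

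Let $x\in A$ emit $\pi x$. Each $y\in\bar B$ is then still owed a nonnegative probability, whose base-$d$ expansion has $e^{O(h)}$ digits. These debts total at most $1-\rho-\mu(A)$.

If $\mu$ is uniform, pay each debt with as many words of length $j$ as its $j$th digit. By the Kraft inequality these words can be chosen, along with replacements of the same lengths for the words of $A$, to form a prefix code. It has $e^{O(h)}$ prefixes.

If $\mu$ is padded, reserve $R=\lceil2M/\rho\rceil\le\rho d^h$ spare letters. The streams that begin neither with a reserved letter nor with a word of $A$ have probability at least the total debt. Partition them according to their shortest prefix that has probability at most $d^{-h}$ and is not a prefix of a word of $A$. For each $y$ in turn, assign these prefixes to $y$ until its debt is less than $d^{-h}$. Every letter has probability at most $1-\rho$, so the words of probability greater than $d^{-h}$ have length less than $h\ln d/\rho$, and there are at most $d^h$ of each length. Thus we have used $e^{O(h)}$ states, and the remaining debts still have $e^{O(h)}$ digits.

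Write the remaining debts in base $d^h$. To pay them we need at most $Md^h$ words of spare letters of each length $j\ge2$, up to $j=e^{O(h)}$. Any $R$ words have at least $R\rho d^h\ge Md^h+R$ extensions by one spare letter. Starting from the reserved letters, we can therefore spend $Md^h$ words at each length and keep $R$ others to extend.

In either case, complete the code without adding proper prefixes, and let the new codewords emit nothing. There are $e^{O(h)}$ states and codewords. On $A$ we have $I-I'\le\theta$. The other codewords have total probability $u\in[2\rho,\theta]$, so they contribute at most $u\ln(e^{O(h)}/u)=O(\theta h)$ to $\E I$.
\end{proof}

\section{Reductions}\label{sec:red}

In this section we prove the upper bounds. Constants depend only on $c$ and $d$, and $L$ is sufficiently large in terms of them.

\begin{theorem}\label{thm:upper}
Let $r\ge1$ be an integer such that $b=(L/\ln L)^{1/r}$ is at least $\ln L$. Then $\Cp_{2r}(e^{-L})=O(r^2bL)$.
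\end{theorem}

We construct costed alphabets $\Sigma_0,\ldots,\Sigma_{2r}$ whose meshes decrease toward the middle, match each with the next, and apply Lemma \ref{lem:complete}. The \emph{level} of $\Sigma_i$ is $\min(i,2r-i)$.

\subsection{The Meshes}

Put $J_l=b^l\ln L$, so that $J_0=\ln L$ and $J_r=L$. Let
\[
K_l=\lceil e^{J_l}\rceil\quad(1\le l<r),\qquad K_c=\lceil e^{3L}\rceil,\qquad K_d=\lfloor K_c\ln d/\ln c\rfloor-1,
\]
where the subscripts $c$ and $d$ are merely labels. Define $\eta_0=(K_d/K_c)\ln c$, $\eta_{2r}=\ln c$, and
\[
\eta_l=\frac{\eta_0}{K_1\cdots K_l},\qquad\eta_{2r-l}=\frac{\eta_{2r}}{K_1\cdots K_l}\quad(1\le l<r),\qquad\eta_r=\frac{\eta_{r-1}}{K_d}=\frac{\eta_{r+1}}{K_c}.
\]
Of two adjacent meshes, one is an integer multiple of the other. At level $l\ge1$ we have $\ln(1/\eta_i)=\Theta(J_l)$. All meshes are at least $e^{-4L}$, and $\eta_0,\eta_{2r}\ge1/2$. Finally,
\begin{align}
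\ln d=(1+\gamma)\eta_0,\qquad\text{where }\gamma>0\text{ and }\gamma=\Theta(e^{-3L}).\label{eq:gamma}
\end{align}

\subsection{The Alphabets}

Let $\Sigma_0$ have $d$ letters of cost $\eta_0$, and let $\Sigma_{2r}$ have $c$ letters of cost $\eta_{2r}$. Each of the others will be creeping with mesh $\eta_i$, defect at most $e^{-20L}$, costs $O(L)$, and $e^{O(J_l)}$ letters, where $l$ is its level.

Suppose first that $r=1$. By Dirichlet's theorem there are integers $1\le j\le L$ and $j'$ with $|j\eta_0-j'\eta_2|=O(1/L)$. By \eqref{eq:gamma} and \eqref{eq:baker}, $j=L^{\Omega(1)}$. Put
\[
t^*=\lceil50L/j\rceil\min(j\eta_0,j'\eta_2).
\]
Then $20L\le t^*=O(L)$, and $t^*$ is a multiple of $\eta_1$. It lies at most $O(1/j)=L^{-\Omega(1)}$ below a multiple of $\eta_0$, and likewise for $\eta_2$. Give $\Sigma_1$ an idle letter and $\lfloor(e^{\eta_1}-1)e^{t^*}\rfloor$ jumps of cost $\eta_1+t^*$.

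Now suppose that $r\ge2$ and $0<i<2r$. Write $\eta=\eta_i$. Let $\ell=\eta_0$ if $i\le r$ and $\ell=\eta_{2r}$ otherwise, and let $j_0=\lceil4\ln(1/\eta)\rceil$. Give $\Sigma_i$ an idle letter and $n_j$ jumps of cost $\eta+j\ell$ for $j_0\le j\le\lceil40L\rceil$. For $j<2j_0$, take $n_j=\lfloor\eta e^{j\ell}/j_0\rfloor$. For $j\ge2j_0$ in increasing order, take $n_j$ as large as possible subject to the total weight being at most 1.

The greedy choice gives $n_j<e^\ell$ for $j>2j_0$, and the stated bounds on defect and size follow. We claim that $\Sigma_i$ is $(s,C_0)$-spread with $s=j_0\ell=O(L)$ and a constant $C_0\ge1$. In (a), the jumps with $j\le2j_0$ contribute at most $e^3\eta$, and the others contribute $O(e^{-j_0\ell})=O(\eta)$. Condition (b) holds because $e^{j_0\ell}\ge\eta^{-2}$, so the jumps with any one index $j<2j_0$ have total weight $\Omega(\eta/j_0)$.

\subsection{The Matchings}

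\begin{lemma}\label{lem:adjacent}
Let $T=CbL$ for a sufficiently large constant $C$. Any two adjacent alphabets have a matching with costs in $[1/2,10T]$ and defect at most $e^{-3L}$.
\end{lemma}
\begin{proof}
Let the two alphabets be $\Sigma$, of level $l-1$ and mesh $\eta$, and $\Sigma'$, of level $l$ and mesh $\eta'=\eta/K$. Apply Lemma \ref{lem:return} to $\Sigma'$. We can take $\omega=L^{-\Omega(1)}$ if $r=1$, $\omega=0$ if $l=1<r$, and $\omega=\eta$ if $l\ge2$. In each case, for $n=\lceil C'L/J_{l-1}\rceil$ we have $e\eta/n+e\omega\le e^{-\Omega(J_{l-1})}$, and the $n$th power of this is at most $e^{-20L}$ if the constant $C'$ is large.

The number of return words with fewer than $n$ jumps is $e^{O(nJ_l)}=e^{O(bL)}$. Those of cost greater than $T$ therefore have total weight at most $e^{-20L}$. Delete them and call the remaining code $\mathcal R$. Since $K=O(e^{3L})$, its defect is at most $e^{-16L}$.

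If $l=1$, then $\Sigma$ consists of at least $e^\eta$ letters of cost $\eta$. Thus $\sum_{x\in\mathcal R}|\Sigma|^{-t(x)/\eta}\le1$, and the Kraft inequality matches $\mathcal R$ with a prefix code over $\Sigma$.

If $l\ge2$, regard $\mathcal R$ as a creeping alphabet of mesh $\eta$, whose idle letter is the run of $K$ idle letters of $\Sigma'$. Let $\Sigma'$ be $(s',C_0)$-spread. We check that $\mathcal R$ is $(s',2C_0)$-spread. In (a), the words with $j$ jumps contribute at most $(KC_0\eta')^j=(C_0\eta)^j$, for a total of at most $2C_0\eta$. For (b), each jump $a$ of cost at most $2s'$ is the only jump of $K$ words of $\mathcal R$, all with cost in $[t(a),t(a)+2\eta]$.

Since $b\ge\ln L$, Lemma \ref{lem:match} applies to $\Sigma$ and $\mathcal R$ with $\zeta=e^{-16L}$. A prefix code over $\mathcal R$ is also a prefix code over $\Sigma'$, and $T/\eta\le e^{5L}$, so we obtain the required matching.
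\end{proof}

\subsection{The Protocols}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\rho=e^{-8L}$, $\gamma_i=\gamma\cdot(1-i/(2r))$, and $h_i=(2r-i)\lceil C''T\rceil$ for a large constant $C''$. Give each $a\in\Sigma_i$ the provisional probability $e^{-(1+\gamma_i)t(a)}$. For $i=0$ and $i=2r$ these are the required uniform distributions $\mu_0$ and $\mu_{2r}$.

For $0<i<2r$, round the provisional probabilities down to multiples of $d^{-h_i}$, and divide the remaining mass into spare letters of probability $d^{-h_i}$. That mass is at least $1-e^{-\gamma_i\eta_i}\ge\rho$, so the resulting distribution $\mu_i$ is $(h_i,\rho)$-padded.

Consider the matching $\pi:A\to B$ between $\Sigma_{i-1}$ and $\Sigma_i$. Each code has at most $e^{10T}$ words, of length at most $10Te^{4L}$. For large $C''$, rounding multiplies the probability of each of these words by a factor in $[1-\rho,1]$. Before rounding, the ratio of the probabilities of $x$ and $\pi x$ is $e^{-\gamma t(x)/(2r)}$. As $1/2\le t(x)\le10T=O(L^2)$, it follows from \eqref{eq:gamma} that, with $\theta=e^{-2L}$,
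\[
e^{-\theta}\le\frac{\mu_{i-1}(x)}{\mu_i(\pi x)}\le1-2\rho,\qquad \mu_{i-1}(A)\ge(1-\rho)e^{-10\gamma T}(1-e^{-3L})\ge1-\theta.
\]
Apply Lemma \ref{lem:complete} with $h=h_{i-1}$, and with $q=d^{h_i}$ if $i<2r$ and $q=c$ if $i=2r$. Its size hypothesis holds because $h_{i-1}-h_i\ge C''T$. We get a restart reduction from $\mu_{i-1}$ to $\mu_i$ of capacity $O(rT)$ with $\E I\ge1/4$. By \eqref{eq:loss}, its loss is $O(rTe^{-2L})$.

The cascade thus has capacity $O(r^2T)$ and loss $O(r^2Te^{-2L})\le e^{-L}$.
\end{proof}

Fixing $r=\lfloor m/2\rfloor$ gives the upper bound in Theorem \ref{thm:main}(ii). Taking $r=\lfloor\ln(L/\ln L)/\ln\ln L\rfloor$ gives $\ln L\le b=O(\ln L)$ and the upper bound in (iii). The upper bound $\Cp_1(\epsilon)=O(1/\epsilon)$ is from \cite[\S4.1]{KS}.

\section{Lower Bounds}\label{sec:lower}

Fix $m$, and consider a cascade of depth $m$ from $d$-uniform to $c$-uniform with loss at most $e^{-L}$. Constants now depend on $c$, $d$, and $m$, and $L$ is again large. Each component has loss at most $e^{-L}$.

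Let the $i$th component have code $A_i$, state set $S_i$, and output alphabet $\Sigma_i$. Then $|A_i|\le|S_i||\Sigma_{i-1}|$. Also $|\Sigma_i|\le|A_i|$, since every output letter must begin some emitted word. So if we set
\[
k=L+\ln d+\sum_i\ln|S_i|,
\]
then every code has at most $e^k$ words, and in every component
\begin{align}
\E I\le k,\qquad\E(I-I')\le ke^{-L}.\label{eq:small}
\end{align}

The information of a $d$-uniform word is a multiple of $\ln d$. We show that an approximate form of this property passes from each distribution to its neighbors, and that the capacity limits how quickly the lattice can become finer.

\subsection{Alignment}

A nonnegative random variable $Z$ is \emph{$J$-aligned with base $d$} if $\Pr(Z<e^{-J})\le e^{J-L}$ and
\[
|1-\E e^{\ii\xi Z}|\le e^{J-L}\quad\text{for some }\xi\in[1,e^J]\cap(2\pi/\ln d)\mathbb Z.
\]
A distribution $\nu$ is \emph{$J$-aligned with base $d$} if $H_\infty(\nu)\ge e^{-J}$ and the information of one letter is $J$-aligned with base $d$. Base $c$ is treated in the same way. The conditions weaken as $J$ grows. The lemmas below preserve the base, so we omit it.

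\begin{lemma}\label{lem:minent}
Every distribution in the cascade satisfies $H_\infty(\mu_i)\ge e^{-O(k)}$.
\end{lemma}
\begin{proof}
Consider a component from $\mu$ to $\nu$ with $\eta=H_\infty(\nu)\le1/e$. The letters other than the likeliest contribute at least $1-e^{-\eta}\ge\eta e^{-\eta}$ to $H(\nu)$, which is at least half of it. Let $Z\le I$ be their contribution to $I'$. By Lemma \ref{lem:stopped}, $\E Z\ge\E I'/2\ge H_\infty(\mu)/4$.

On the other hand, $Z>0$ implies $\mu(X)\le\nu(Y)\le\eta$. Since $u\ln(1/u)\le\sqrt u$, we get $\E Z\le e^k\sqrt\eta$. Thus $\eta\ge(e^{-k}H_\infty(\mu)/4)^2$, and the lemma follows by induction on $i$.
\end{proof}

\begin{lemma}\label{lem:across}
Let $\ln k\le J\le L/100$. If the input or the output distribution of a component is $J$-aligned, then its variables $I$ and $I'$ are both $4J$-aligned.
\end{lemma}
\begin{proof}
On the aligned side, the word of one round has expected length at most $ke^J\le e^{2J}$. By \eqref{eq:wald}, the characteristic function of its information at $\xi$ is within $e^{3J-L}$ of 1. By \eqref{eq:small}, the characteristic functions of $I$ and $I'$ at $\xi$ differ by at most $e^{2J-L}$.

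It remains to show that $I\ge e^{-J}$ always, for then \eqref{eq:small} gives $\Pr(I'<e^{-J}/2)\le2e^{2J-L}$. This is immediate if the input distribution is aligned. Suppose the output distribution is aligned and some codeword has information $\tau<e^{-J}$. That codeword must emit nothing, so $\E(I-I')\ge\tau e^{-\tau}$. The other codewords have total probability between $\tau/2$ and $\tau$, so
\[
\E I\le\tau+\tau(k+\ln(2/\tau))=O(\tau k)
\]
by Lemma \ref{lem:minent}. The loss is then $\Omega(1/k)=\Omega(e^{-L/100})$, a contradiction.
\end{proof}

The main step passes from a stopped word back to its letters.

\begin{lemma}\label{lem:transfer}
Let $\ln k\le J\le L/100$. Let $Y$ be a $\nu$-stopped word with at most $e^k$ values. If $Z=I_\nu(Y)$ is $J$-aligned, then $\nu$ is $O(Jk/L)$-aligned.
\end{lemma}
\begin{proof}
Let $\xi$ witness the alignment of $Z$. Let $a_0$ be a likeliest letter and $\eta=H_\infty(\nu)$. We first show that
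\begin{align}
\ln(1/\eta)=O(Jk/L).\label{eq:eta}
\end{align}
Since $k\ge L$, we may assume $\eta\le e^{-5J}$. Put $n=\lfloor L/(40J)\rfloor$ and $\omega=e^{-2J}$, so that $2\le n\le e^J/40$. Call a real number $t$ \emph{near} if $\xi t$ is at distance less than $\omega$ from $2\pi\mathbb Z$. We will exhibit many streams on which $n$ rare letters occur before $Y$ has a good place to stop.

Fix letters $a_1,\ldots,a_n\ne a_0$, and put $t_l=I_\nu(a_1\cdots a_l)$ for $0\le l\le n$. Since $1\le\xi\le e^J$, the $u\in[0,e^{-J}]$ for which $u+t_l$ is near form an interval of length at most $2\omega$. As $3\omega(n+1)<e^{-J}/2$, we can choose $\tau\in[0,e^{-J}/2]$ such that no $u+t_l$ with $u\in[\tau,\tau+\omega]$ is near. Let $h=\lceil\tau/\eta\rceil$, and consider the words
\begin{align}
a_0^h\;a_0^{g_1}a_1\;a_0^{g_2}a_2\cdots a_0^{g_n}a_n,\qquad 0\le g_l<\lceil e^{-3J}/\eta\rceil.\label{eq:words}
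\end{align}
In any prefix of length at least $h$, the occurrences of $a_0$ have total information in $[\tau,\tau+\omega]$, so the information of the prefix is not near. Shorter prefixes have information less than $e^{-J}$.

As the $a_l$ and $g_l$ vary, the words \eqref{eq:words} are distinct. They form a prefix code, since each ends at its $n$th letter other than $a_0$. Their total probability is at least
\[
e^{-1}\bigl(e^{-3J}(1-e^{-\eta})/\eta\bigr)^n\ge e^{-4Jn}\ge e^{-L/10}.
\]
Extend $Y$ to a $\nu$-stream. If this stream begins with a word \eqref{eq:words}, then either $Z<e^{-J}$, or $Z$ is not near, or $Y$ contains $n$ letters other than $a_0$. These three events have probabilities at most $e^{J-L}$, $e^{J-L}/(1-\cos\omega)\le4e^{5J-L}$, and $e^k\eta^n$, respectively. Hence $e^k\eta^n\ge e^{-L}$, so $\ln(1/\eta)\le2k/n$. This proves \eqref{eq:eta}.

Now $\E|Y|=\E Z/H(\nu)\le k/\eta$. Let $N=\lceil4k/\eta\rceil$, and let $V$ be as in \eqref{eq:wald}. The Fej\'er kernel $\sum_{|j|<N}(1-|j|/N)e^{\ii jx}$ is nonnegative and equals $N$ at $x=0$. Keeping only the term of $V$ for the empty word, we get
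\[
\sum_{|j|<N}(1-|j|/N)V(j\xi)\ge N\Pr(|Y|>0)\ge N/2.
\]
The term $j=0$ is at most $N/4$, so $|V(j\xi)|\ge1/4$ for some $1\le j<N$.

For $z=e^{\ii\xi Z}$ we have $|z^j-1-j(z-1)|\le\binom j2|z-1|^2$ and $\E|z-1|^2\le2|1-\E z|$. Thus $|1-\E z^j|\le j^2|1-\E z|$, and \eqref{eq:wald} gives
\[
|1-\phi_\nu(j\xi)|\le4N^2e^{J-L}.
\]
Since $N=e^{O(Jk/L)}$ by \eqref{eq:eta}, the lemma follows.
\end{proof}

\subsection{Fixed Depth}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}(i) and (ii)]
Let $r=\lfloor m/2\rfloor$ and $J=4(Ck/L)^r\ln k$ for a large constant $C$. We claim that $J=\Omega(L)$, and for this we may assume that $J\le L/100$.

The distributions $\mu_0$ and $\mu_m$ are $(\ln k)$-aligned with bases $d$ and $c$, respectively. By Lemmas \ref{lem:across} and \ref{lem:transfer}, alignment passes across a component in either direction, with its parameter multiplied by $Ck/L$. After $r$ steps from the left and $m-r-1\le r$ steps from the right, $\mu_r$ is $(J/4)$-aligned with base $d$ and $\mu_{r+1}$ is $(J/4)$-aligned with base $c$. By Lemma \ref{lem:across}, the variable $I$ of component $r+1$ is $J$-aligned with both bases, say at $\xi=2\pi u/\ln d$ and $\xi'=2\pi u'/\ln c$.

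By Markov's inequality, $I$ takes a value $t\in[e^{-J},2k]$ for which $1-\cos\xi t$ and $1-\cos\xi't$ are both at most $8e^{J-L}$. So there are integers $v,v'$ with
\[
|ut-v\ln d|=O(e^{(J-L)/2}),\qquad|u't-v'\ln c|=O(e^{(J-L)/2}).
\]
They are positive because $t\ge e^{-J}$, and $u,u',v,v'$ are all at most $e^{O(J)}$. Eliminating $t$ and applying \eqref{eq:baker},
\[
e^{-O(J)}\le|u'v\ln d-uv'\ln c|\le e^{O(J)-L/2}.
\]
This proves the claim, which says that $(k/L)^r\ln k=\Omega(L)$.

For $r=0$ we get $k=e^{\Omega(L)}$. For $r\ge1$, either $k>L^3$ or $\ln k=O(\ln L)$, and in both cases $k=\Omega(L(L/\ln L)^{1/r})$. These bounds grow faster than $L$, so they also hold for the capacity $(k-L-\ln d)/\ln2$.
\end{proof}

\subsection{Unrestricted Depth}

The lower bound in Theorem \ref{thm:main}(iii) is the cycle argument of \cite{DS2}, which we repeat in our setting. Suppose a reachable cycle of a reduction with state set $S$ reads $u$ letters and writes $v$. An input word is never more probable than its output, so traversing the cycle repeatedly shows that $v\ln c\le u\ln d$. For a simple cycle $u\le|S|$, and \eqref{eq:baker} gives
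\[
\frac{v\ln c}{u\ln d}\le1-(2|S|)^{-O(1)}.
\]
Every run decomposes into simple cycles and a path of length less than $|S|$. The loss is therefore at least $(2|S|)^{-O(1)}$. This completes the proof of Theorem \ref{thm:main}.

\section{Conclusion}

For conversion between uniform sources with $\log d/\log c$ irrational, composition reduces the capacity that restart protocols need for loss $\epsilon$ from a power of $1/\epsilon$ to nearly $\log(1/\epsilon)$. We have found the required capacity up to a constant factor at every fixed depth greater than one.

Two features of the model should be kept in mind. First, the fixed-depth lower bounds count the nodes of code trees, and they are not claimed for the minimal automata equivalent to the components. Second, capacity does not charge for the letters passed between components. Our intermediate sources have very little entropy per letter, so these letters are numerous.

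We do not know whether cascades of unrestricted depth attain capacity $O(\log(1/\epsilon))$. It would also be interesting to treat nonuniform endpoints. There the information of a word generally ranges over a group of rank greater than one, whereas Lemma \ref{lem:match} requires a single mesh.

\end{document}
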